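# A Size Threshold for Linear Relaxations of Bounded Degree Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded Degree Deletion asks for the fewest nodes whose removal leaves a graph of maximum degree at most $d$. Ebenlendr, Kolman and Sgall gave a linear relaxation with integrality gap $\Theta(\log d)$. For a graph with $n$ nodes and edge set $E$, it can be written with $O(n+|E|)$ inequalities. They left open the gap of a smaller relaxation with one constraint per node.

We show that on some graphs there is almost nothing between these two programs. For fixed $0<\eta<1/2$ and all large $d$, we construct a graph with $n=\Theta(d^3)$ nodes, $\Theta(nd^\eta)$ edges and maximum degree at most $5d$. On this graph, every linear relaxation with at most $|E|/\ln^8 d$ inequalities has gap at least $d^{1-\eta}$ for some 0-1 node costs, whereas the small program has gap $O(d)$. The relaxation may use auxiliary variables and may depend on the graph, but not on the costs.

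We also prove that for unit costs and $d\le n/\ln^2 n$, the worst-case gap of the small program is $\Theta(\sqrt{n/(d+1)})$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and let $d\ge 0$ be an integer. Call $Z\subseteq V$ *feasible* if all degrees in $G-Z$ are at most $d$. Bounded Degree Deletion is the problem of finding a smallest feasible set. For $d=0$ it is Vertex Cover.

Ebenlendr, Kolman and Sgall [8] obtained an $O(\log d)$-approximation from a linear program with a constraint for every star that has more than $d$ leaves. With one auxiliary variable per edge, this program needs only $O(n+|E|)$ inequalities. They observed that the constraints of the maximal stars already describe the integral solutions, and they left open the gap of this program of size $O(n)$.

The order of the ratio $\log d$ cannot be improved unless P = NP [9]. In this note we ask whether the size of the program can be improved. We allow any linear relaxation tailored to the graph, and we measure its gap over all 0-1 node costs. Some variation of costs is necessary, since for a fixed graph and fixed costs a single inequality gives the optimum.

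For Vertex Cover, size can be traded for quality: $O(n+|E|/t)$ inequalities give gap $t+1$. Our main result is that for large $d$ this trade is not available. For each odd $r\le\sqrt d$ we give an explicit bipartite graph with $n=\Theta(d^3)$ nodes, $\Theta(rn)$ edges and maximum degree at most $5d$, on which the following bounds hold.

| Relaxation | Inequalities | Gap for 0-1 costs |
|---|---|---|
| all stars | $O(\lvert E\rvert)$ | $O(\log d)$ |
| arbitrary | at most $\lvert E\rvert/\ln^8 d$ | $\Omega\big(d/(\sqrt r\,\log^4 d)\big)$ |
| maximal stars | $O(n)$ | $O(d)$ |

Thus saving a polylogarithmic factor in size raises the gap from logarithmic to polynomial in $d$. Taking $r$ polylogarithmic shows that, on graphs of maximum degree at most $5d$, the maximal stars give the best worst-case gap of any relaxation of linear size, up to a factor $\log^{O(1)}d$. The proof is in Section 3.

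In Section 4 we answer the question of [8] in its original form, with unit costs and unrestricted degrees. The worst-case gap of the maximal-star program is $\Omega(\sqrt{n/(d+1)})$ and $O(\sqrt{n/(d+1)}+\log n)$.

We do not know whether the factor $\sqrt r$ in the main bound can be removed.

### Previous work and motivation

Logarithmic approximations for Bounded Degree Deletion were also found by Okun and Barak [12] and by Guruswami and Lee [9], who use two rounds of the Sherali–Adams hierarchy. Matching hardness appears in [9, 7].

Lower bounds for arbitrary linear formulations go back to Yannakakis [15], and Braun et al. [3] extended his method to approximation. Our model, in which the program may depend on the graph, follows Bazzi et al. [2]. They prove that a gap of $2-\varepsilon$ for Vertex Cover requires superpolynomial size.

Results of that kind concern gaps better than those of the known compact programs. We ask how much smaller a program can become if a much worse gap is accepted. The closest work we know is by Aprile et al. [1]. They show that exact formulations of the stable set polytope of a bipartite graph may need $\Omega(n\log n)$ inequalities, and that $O(n^2/\log n)$ always suffice. A recent bound in the polynomial range, for the spanning tree polytope, is [16]. We have found no published superlinear lower bound for relaxations of Bounded Degree Deletion whose gap may be polynomial in $d$.

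We borrow several ideas. Chan et al. [5] approximate slack functions of high entropy by functions of few variables, and Lemma 3.3 is a statement of this type. Lemma 3.5 adapts the symmetrization and contraction argument used for embedding subspaces of $L_1$ [13, 11, 6]. Our incidence structure is a part of Wenger's graph [14].

The example in Section 4 exploits a weakness of covering programs with bounded variables that is familiar from Carr et al. [4]. It does not conflict with the $O(\log n)$-approximation of Kolliopoulos and Young [10] quoted in [8], since that algorithm first adds knapsack-cover inequalities.

## 2 Preliminaries and the linear programming formulations

We write $N(u)$ for the set of neighbors of $u$, $x(W)=\sum_{v\in W}x_v$, $t^+=\max(t,0)$ and $t^-=(-t)^+$. For a set $a$, we abbreviate $a\setminus\{v\}$ to $a-v$. The size of a smallest feasible set is $\mathrm{OPT}(G)$.

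The *star program* of [8] minimizes $x(V)$ over $x\in[0,1]^V$ subject to

$$
i\,x_u+x(L)\ge i\qquad\text{for all } u\in V,\ i\ge1,\ L\subseteq N(u),\ |L|=d+i. \tag{1}
$$

Its integrality gap is $\Theta(\log d)$ [8, Theorem 4.1]. The *maximal-star program* keeps only $x\in[0,1]^V$ and

$$
i_u\,x_u+x(N(u))\ge i_u\qquad\text{for all $u$ with } i_u:=|N(u)|-d\ge1. \tag{2}
$$

A *relaxation* for $(G,d)$ is a system of linear equations and inequalities in the variables $x_v$, $v\in V$, and any number of auxiliary variables, such that the indicator vector of each feasible set extends to a solution. Its *size* is the number of inequalities. Its *hereditary gap* is the least $\rho\ge1$ such that every solution satisfies

$$
x(W)\ge \mathrm{OPT}(G[W])/\rho\qquad\text{for all } W\subseteq V,
$$

and it is infinite if there is no such $\rho$. This is the worst gap over 0-1 costs, because nodes of cost zero can be deleted for free.

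**Proposition 2.1**

(i) *For large $d$, every graph has a relaxation of size $2|E|+3n$ and hereditary gap $O(\log d)$.*

(ii) *Program (2) has size at most $3n$. If all degrees are at most $\Delta$, its hereditary gap is at most $\Delta+1$.*

(iii) *For $d=0$ and any integer $t\ge1$, every graph has a relaxation of size $O(n+|E|/t)$ and hereditary gap at most $t+1$.*

**Proof.** (i) Constraint (1) can be rewritten as $\sum_{v\in L}(1-x_u-x_v)\le d(1-x_u)$. For $|L|\le d$ this inequality holds automatically. So (1) is the projection of the following system, with one variable $z_{uv}$ per edge:

$$
z_{uv}\ge0,\qquad z_{uv}\ge1-x_u-x_v,\qquad \sum_{v\in N(u)}z_{uv}\le d(1-x_u),\qquad 0\le x_u\le1 .
$$

A solution of (1) for $G$ restricts to a solution for $G[W]$, so the bound of [8] applies to each $W$.

(ii) If $L\subseteq N(u)$ and $|L|=d+1$, then (2) and $x\le1$ give $i_ux_u+x(L)\ge1$. The coefficients sum to at most $\Delta+1$. Hence the nodes of $W$ with $x_v\ge1/(\Delta+1)$ form a feasible set for $G[W]$.

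(iii) Split each $N(u)$ into $\lceil |N(u)|/t\rceil$ groups $L$ of at most $t$ nodes, and impose (1) for these groups only. Then $tx_u+x_v\ge1$ for each edge $uv$, and we round at $1/(t+1)$. $\square$

## 3 The lower bound on the size

Our graph is an incidence graph of points and lines, with some pendant nodes added. A random set $Y$ of surviving points determines a feasible set, so the slack of each inequality becomes a nonnegative function of $Y$.

Fix a line and average these functions over the points outside it. If there are few inequalities, then all but $o(d/\log d)$ of the averaged functions behave as if they depended on at most one point of the line. By the pigeonhole principle, the exceptional functions nearly agree on two distant subsets $a$ and $b$ of the line.

We then take a dual certificate showing that the star built on $a$ has value at least $\varepsilon$, and evaluate it at $b$. Each point of $a\setminus b$ adds $1$ to the cost, but only about $1-\varepsilon$ to the certificate. The remaining terms can make up the difference only if $\varepsilon$ is small.

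Throughout this section $d$ is sufficiently large, $r\le\sqrt d$ is odd, and all implicit constants are absolute. Put

$$
\gamma=2^{-r-1}\binom{r-1}{(r-1)/2},\qquad D=\left\lfloor\frac{d-10\sqrt d}{1/2-\gamma}\right\rfloor,\qquad R=\lceil20\sqrt d\rceil,\qquad B=d^7,\qquad \ell=\ln B .
$$

Then $\gamma=\Theta(1/\sqrt r)$, $\gamma\le1/4$ and $1.5d\le D\le4d$.

Choose a prime $q$ with $D<q\le2D$. The set of *points* is $P=\{1,\dots,D\}\times\mathbb F_q^2\subseteq\mathbb F_q^3$. The *lines* are the $rq^2$ sets

$$
\{(t,\ ct+c_1,\ c^2t+c_2): 1\le t\le D\},\qquad c\in\{1,\dots,r\},\quad c_1,c_2\in\mathbb F_q .
$$

Each point lies on $r$ lines, and two lines share at most one point. No three lines form a triangle, since any three distinct directions $(1,c,c^2)$ are linearly independent.

The graph $G_{d,r}$ has a node for each point and each line. A line is adjacent to its $D$ points and to $R$ *pendants* of its own, which are listed in a fixed order. This graph is bipartite and has $n=\Theta(d^3)$ nodes and $rq^2(D+R)=\Theta(rn)$ edges. Lines have degree $D+R\le5d$, and all other nodes have degree at most $d$.

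Give the lines independent uniform signs $\xi_u\in\{-1,1\}$. Given $\xi$, put the points into $Y$ independently. A point enters with probability $3/4$ if most lines through it are positive, and with probability $1/4$ otherwise.

**Lemma 3.1**

(i) *Conditioned on $\xi_u=\pm1$, the points of $u$ belong to $Y$ independently, each with probability $1/2\pm\gamma$.*

(ii) *For each point $v$, the random variables $X_{u,v}=(\xi_u,\ Y\cap(u-v))$, $u\ni v$, are independent.*

**Proof.** Membership of a point in $Y$ is determined by the signs of its lines and by a coin of its own. No line other than $u$ passes through two points of $u$, which gives the independence in (i). The sign $\xi_u$ decides the majority when the other $r-1$ signs are tied. This has probability $4\gamma$, which gives the stated marginals.

The variable $X_{u,v}$ depends only on the coins of the points in $u-v$ and on the signs of the lines meeting $u-v$. For different lines $u\ni v$ these sets of coins and signs are disjoint, because lines meet at most once and there are no triangles. $\square$

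We need three lemmas on conditional expectations. Write $s\approx t$ if $t/2\le s\le2t$. The first lemma is the usual superadditivity of relative entropy.

**Lemma 3.2** *Let $X_1,\dots,X_r$ be independent, and let $g$ be a random variable with $\mathbf E g>0$ and $0\le g\le M\,\mathbf E g$. Then*

$$
\sum_i\mathbf{Pr}\big[\mathbf E[g\mid X_i]\not\approx\mathbf E g\big]\le7\ln M .
$$

**Proof.** Assume $\mathbf Eg=1$ and put $g_i=\mathbf E[g\mid X_i]$. By Jensen's inequality,

$$
\sum_i\mathbf E[g_i\ln g_i]-\mathbf E[g\ln g]=\mathbf E\Big[g\ln\frac{\prod_i g_i}{g}\Big]\le\ln\mathbf E\prod_ig_i=0 .
$$

Hence $\sum_i\mathbf E[g_i\ln g_i-g_i+1]\le\ln M$. The function $t\ln t-t+1$ is nonnegative, and it exceeds $1/7$ outside $[1/2,2]$. $\square$

The second lemma treats all lines at once, although their intersections with $Y$ are not independent.

**Lemma 3.3** *Fix $\xi$, and take all probabilities conditioned on it. For every function $f(Y)$ with values in $[1/B,1]$ there is a set $J$ of $O(\ell^4)$ points such that*

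$$
\sum_{u:\ u\cap J=\emptyset}\mathbf{Pr}\big[\mathbf E[f\mid Y\cap u]\not\approx\mathbf Ef\big]=O(\ell^2).
$$

**Proof.** Rescale so that $\mathbf Ef=1$ and $0<f\le B$. Let $\chi_v$ be the indicator of $v\in Y$, normalized to mean $0$ and variance $1$. These variables are independent and $|\chi_v|\le\sqrt3$. Order the points and put

$$
f_v=\mathbf E[f\mid\chi_w,\ w<v],\qquad h_v=\mathbf E[f\chi_v\mid\chi_w,\ w<v],\qquad \beta_v=\mathbf Eh_v,\qquad e_v=\mathbf E[h_v^2/f_v].
$$

Revealing $\chi_v$ changes the conditional expectation of $f$ from $f_v$ to $f_v+\chi_vh_v\in(0,4f_v]$. On this interval the second derivative of $t\ln t$ is at least $1/(4f_v)$. So this step increases the expectation of $t\ln t$ by at least $e_v/8$. Since $\mathbf E[f\ln f]\le\ell$, and by Cauchy–Schwarz,

$$
\sum_v\beta_v^2\le\sum_ve_v\le8\ell. \tag{3}
$$

For a line $u\ni v$, let $f_{u,v}$ and $h_{u,v}$ be the expectations of $f_v$ and $h_v$ given only the $\chi_w$ with $w\in u$, $w<v$. Revealing the points of $u$ in order gives

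$$
\mathbf E[f\mid Y\cap u]=1+\sum_{v\in u}\chi_vh_{u,v},\qquad f_{u,v}=1+\sum_{w\in u,\ w<v}\chi_wh_{u,w}. \tag{4}
$$

Let $\phi_{u,v}=h_{u,v}-\beta_v$ if $f_{u,v}\le2$, and let $\phi_{u,v}=0$ otherwise. We claim that

$$
S_v:=\sum_{u\ni v}\mathbf E\phi_{u,v}^2\le(12\ell+8)\,e_v. \tag{5}
$$

For fixed $v$, the variables $\phi_{u,v}$ depend on disjoint sets of points and are therefore independent. Let $\psi_u=\phi_{u,v}-\phi'_{u,v}$, where the $\phi'_{u,v}$ are computed from an independent copy of $Y$. Put $\Psi=\sum_u\psi_u$ and $Q=\sum_u\psi_u^2$. We have

$$
\mathbf E\phi_{u,v}^2=\mathbf E[(h_v-\beta_v)\phi_{u,v}]=\mathbf E[h_v\psi_u].
$$

Thus $S_v^2=(\mathbf E[h_v\Psi])^2\le e_v\,\mathbf E[f_v\Psi^2]$.

Given all the $|\psi_u|$, the signs of the $\psi_u$ are independent and uniform. Integrating Hoeffding's bound $2e^{-t/(2Q)}$ on the probability of $\Psi^2>t$ gives

$$
\mathbf E(\Psi^2-2\ell Q)^+\le4\,\mathbf EQ/B\le8S_v/B.
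$$

Also $\mathbf E[f_v\psi_u^2]\le2\mathbf E[f_{u,v}\phi_{u,v}^2]+2\mathbf E\phi_{u,v}^2\le6\mathbf E\phi_{u,v}^2$. As $f_v\le B$, we obtain

$$
\mathbf E[f_v\Psi^2]\le2\ell\,\mathbf E[f_vQ]+8S_v\le(12\ell+8)S_v,
$$

and (5) follows.

For each line $u$ consider the two martingales $\sum_{v\in u}\chi_v\phi_{u,v}$ and $\sum_{v\in u}\chi_v\beta_v$. Suppose that all their partial sums lie in $[-1/4,1/4]$. Induction along $u$ in (4) then shows that all $f_{u,v}$, and finally $\mathbf E[f\mid Y\cap u]$, lie in $[1/2,3/2]$.

By Doob's inequality, the first martingale leaves $[-1/4,1/4]$ with probability at most $16\sum_{v\in u}\mathbf E\phi_{u,v}^2$. By (3) and (5), these probabilities sum to $O(\ell^2)$ over all lines.

For the second martingale put $\tau=1/(96\ell)$, and call $u$ *heavy* if $\sum_{v\in u}\beta_v^2>\tau$. If $u$ is not heavy, the maximal form of Hoeffding's inequality bounds the probability of leaving the interval by $2e^{-1/(96\tau)}=2/B$. There are fewer than $B$ lines, so these lines contribute at most $2$.

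Finally, let $t=\lceil17\ell/\tau\rceil=O(\ell^2)$ and $J=\{v:\beta_v^2>\tau/t\}$. By (3), $|J|=O(\ell^4)$. If $t$ heavy lines avoided $J$, the sum of $\beta_v^2$ over their union would be at least $t\tau-\binom t2\tau/t>8\ell$, contrary to (3). So the heavy lines avoiding $J$ contribute less than $t$. $\square$

Estimates within a factor of two cannot distinguish $1$ from $1-\varepsilon$. The third lemma is designed for that purpose. It transfers an inequality from one value of a random variable to another, with only a tiny additive loss.

**Definition 3.4** *Let $\mathcal H$ be a vector space of functions on a finite probability space, and put $\|H\|=\mathbf E|H|+\max|H|/B$. A value $a$ of a random variable $X$ is* faithful *for $\mathcal H$ if*

$$
\big|\mathbf E[H^+\mid X=a]-\mathbf EH^+\big|\le\|H\|/4\qquad\text{for all }H\in\mathcal H .
$$

**Lemma 3.5**

(i) *Let $a$ and $b$ be faithful values of $X$. If $H\in\mathcal H$ is nonnegative on the event $X=a$, then $\mathbf E[H\mid X=b]\ge-\max|H|/B$.*

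(ii) *If $X_1,\dots,X_r$ are independent and $\dim\mathcal H\le k$, then the expected number of indices $i$ for which $X_i$ takes an unfaithful value is $O(k\ell^2)$.*

**Proof.** (i) Faithfulness of $a$, applied to $-H$, gives $\mathbf EH^-\le\|H\|/4$. Faithfulness of $b$, applied to $H$ and $-H$, then gives

$$
\mathbf E[H\mid X=b]\ge\mathbf E|H|-2\mathbf EH^--\|H\|/2\ge\mathbf E|H|-\|H\|=-\max|H|/B .
$$

(ii) Fix $s\in\{-1,1\}$. Consider the pairs $p=(i,a)$ for which we can choose $H_p\in\mathcal H$ with $\|H_p\|=1$ and

$$
s\big(\mathbf E[H_p^+\mid X_i=a]-\mathbf EH_p^+\big)>1/4 .
$$

Give $p$ the weight $\pi_p=\mathbf{Pr}[X_i=a]$ and put $\pi=\sum_p\pi_p$. It suffices to show that $\pi=O(k\ell^2)$.

In any coordinates on the span of the $H_p$, the matrix $\sum_p\pi_pH_pH_p^{\mathsf T}$ is positive definite. Its inverse defines an inner product for which every $H$ in the span satisfies

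$$
H=\sum_p\pi_p\langle H,H_p\rangle H_p. \tag{6}
$$

Let $\nu_p=\langle H_p,H_p\rangle^{1/2}$. Taking the trace in (6) gives $\sum_p\pi_p\nu_p^2\le k$. So the pairs with $\nu_p>1$ have total weight at most $k$, and $\sum_p\pi_p\nu_p\le\sqrt{\pi k}$.

Put $T_{i,a}=H_p$ if $p=(i,a)$ is one of our pairs and $\nu_p\le1$, and put $T_{i,a}=0$ otherwise. Let $\Phi=\ell\sum_p\pi_p\nu_p|H_p|$, so that $\mathbf E\Phi\le\ell\sqrt{\pi k}$. Let $X'$ be an independent copy of $X=(X_1,\dots,X_r)$. We sum the defining inequalities with weights $\pi_p$, and bound the value at the actual sample point by a maximum over all sample points $\omega$. This gives

$$
\frac{\pi-k}4\le2\mathbf E\Phi+\mathbf E_X\max_\omega\Big[s\sum_i\big(T^+_{i,X_i}(\omega)-\mathbf E_{X'}T^+_{i,X'_i}(\omega)\big)-2\Phi(\omega)\Big]. \tag{7}
$$

Move $\mathbf E_{X'}$ outside the maximum, and exchange each $X_i$ with $X_i'$ at random. The last term of (7) is then at most

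$$
2\,\mathbf E\max_\omega\Big[\sum_i\sigma_iT^+_{i,X_i}(\omega)-\Phi(\omega)\Big],
$$

where the $\sigma_i$ are independent uniform signs. Replacing $T^+_{i,X_i}$ by $T_{i,X_i}$, one index at a time, does not decrease this expectation. Indeed, for any functions $A$ and $T$,

$$
\max(A+T^+)+\max(A-T^+)\le\max_{\omega,\omega'}\big[A(\omega)+A(\omega')+|T(\omega)-T(\omega')|\big]=\max(A+T)+\max(A-T).
$$

Put $S=\sum_i\sigma_iT_{i,X_i}$ and $\zeta_p=\langle S,H_p\rangle/\nu_p$. By (6) and $|H_p|\le B$,

$$
\max_\omega\,[S(\omega)-\Phi(\omega)]\le B\sum_p\pi_p\nu_p(|\zeta_p|-\ell)^+ .
$$

Each $\zeta_p$ is a sum of independent symmetric variables bounded by $1$, and by (6) its variance is at most $1$. Since $\cosh t\le1+t^2$ on $[-1,1]$, we have $\mathbf Ee^{\pm\zeta_p}\le e$. Since $t^+\le e^{t-1}$, we get $\mathbf E(|\zeta_p|-\ell)^+\le2/B$.

Now (7) gives $(\pi-k)/4\le(2\ell+4)\sqrt{\pi k}$, and hence $\pi=O(k\ell^2)$. $\square$

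We return to the graph. A set $Y\subseteq P$ determines a feasible set $Z(Y)$ as follows. Delete the points outside $Y$. If $|Y\cap u|>d$, delete the line $u$ and keep its pendants. Otherwise keep $u$ and its first $\min(R,\ d-|Y\cap u|)$ pendants, and delete its other pendants.

Call $a\subseteq u$ *admissible* if $d-R<|a|\le d$. For admissible $a$, let $W_{u,a}$ consist of $u$, the points of $a$, and the first $d+1-|a|$ pendants of $u$. This set induces a star with $d+1$ leaves, so its optimum is $1$. If $Y\cap u=b$, then $|Z(Y)\cap W_{u,a}|$ equals

$$
\mathrm{cost}_a(b)=|a\setminus b|+\begin{cases}1&\text{if }|b|>d,\\ (|b|-|a|+1)^+&\text{if }|b|\le d.\end{cases} \tag{8}
$$

In particular, the cost is $1$ if $b=a$, if $b=a-v$ with $v\in a$, or if $b\supseteq a$ and $|b|>d$. It never exceeds $d+2$.

From now on, fix a relaxation of size at most $|E|/\ln^8d$ and hereditary gap $\rho\le d$. For each $Y$, fix a solution extending the indicator vector of $Z(Y)$. The slacks of the inequalities become nonnegative functions of $Y$. Discard those that vanish identically, include a positive constant function, and scale each function to have maximum $1/2$. Call the results $s_1,\dots,s_m$.

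For admissible $a\subseteq u$, the inequality $x(W_{u,a})\ge1/\rho$ holds for all solutions. By Farkas' lemma there are $\lambda_j=\lambda_j(u,a)\ge0$ with

$$
\sum_j\lambda_js_j(Y)=\mathrm{cost}_a(Y\cap u)-1/\rho\qquad\text{for all }Y.
$$

Each $\lambda_j$ is at most $2(d+2)$ and $m=O(d^{7/2})$, so $\sum_j\lambda_j/B\le d^{-2}$. The functions $f_j=s_j+1/B$ take values in $[1/B,1]$ and satisfy

$$
\sum_j\lambda_jf_j(Y)=\mathrm{cost}_a(Y\cap u)-\varepsilon,\qquad\text{where}\quad \frac1{2\rho}\le\varepsilon=\varepsilon(u,a)\le1. \tag{9}
$$

Let $J_j(\xi)$ be the set given by Lemma 3.3 for $f_j$ and $\xi$. If it meets a line $u$, we call the first point of $u\cap J_j(\xi)$ the *anchor* of $j$ on $u$. Put

$$
w_{j,v}(\xi)=\mathbf 1[v\in J_j(\xi)]\cdot\mathbf E[f_j\mid\xi,\ v\in Y],\qquad g_{j,v}(\xi,Y)=\mathbf 1[v\in J_j(\xi)\cap Y]\cdot f_j(Y).
$$

Note that $\mathbf Eg_{j,v}\ge\mathbf Ew_{j,v}/4$.

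For $a\subseteq u$, let $a^\uparrow$ be obtained by adding each point of $u\setminus a$ independently with probability $\theta=2\gamma/(1/2+\gamma)=\Theta(1/\sqrt r)$. By Lemma 3.1(i), this operation turns the distribution of $Y\cap u$ given $\xi_u=-1$ into its distribution given $\xi_u=1$. For $v\in u$ define

$$
A_{j,v}(u,a)=\mathbf E[w_{j,v}\mid X_{u,v}=(-1,a-v)],\qquad A'_{j,v}(u,a)=\mathbf E_{a^\uparrow}\mathbf E[g_{j,v}\mid X_{u,v}=(1,a^\uparrow-v)].
$$

Both quantities depend on $a$ only through $a-v$. We say that $(j,v)$ is *skewed* at $(u,a)$ if $A_{j,v}(u,a)>32A'_{j,v}(u,a)$.

We can now specify the exceptions.

**Definition 3.6** *Fix $\xi$, a line $u$ and a set $a\subseteq u$. Put $F_j(a)=\mathbf E[f_j\mid\xi,\ Y\cap u=a]$. The* prediction *of $F_j(a)$ is $\mathbf E[f_j\mid\xi]$ if $j$ has no anchor on $u$. If $j$ has anchor $v$, the prediction is $\mathbf E[f_j\mid\xi,\ Y\cap\{v\}=a\cap\{v\}]$.*

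*The set $I(\xi,u,a)$ consists of the indices $j$ for which at least one of the following holds:*

*(E1) $F_j(a)$ is not within a factor of two of its prediction;*

*(E2) $\xi_u=-1$, the index $j$ has an anchor $v$ on $u$, and $(j,v)$ is skewed at $(u,a)$.*

*Let $\mathcal H_v$ be the span of $1$ and of the $f_j$ with $v\in J_j(\xi)$, on the probability space conditioned on $\xi$ and on $v\notin Y$. The set $K(\xi,u,a)$ consists of the points $v\in u$ for which the value $a-v$ of $Y\cap u$ is unfaithful for $\mathcal H_v$.*

**Lemma 3.7** *Some line $u$ satisfies*

$$
\mathbf E\big[\,|I(\xi,u,Y\cap u)|+|K(\xi,u,Y\cap u)|\,\big]=O(d/\ell^2).
$$

**Proof.** We show that the sum of these expectations over all lines is $O(m\ell^6)$. This suffices, since there are at least $|E|/(5d)$ lines and $m=O(|E|/\ell^8)$.

For (E1), fix $j$ and $\xi$. Lines without an anchor contribute $O(\ell^2)$ by Lemma 3.3. Now let $v\in J_j(\xi)$. Once we know whether $v\in Y$, the sets $Y\cap u$, $u\ni v$, are independent. So lines with anchor $v$ contribute $O(\ell)$ by Lemma 3.2. The total for $j$ is $O(\ell^5)$.

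For (E2), fix $j$ and $v$. Let $C_{j,v}$ count the lines $u\ni v$ such that $\xi_u=-1$ and $(j,v)$ is skewed at $(u,Y\cap u)$. We claim that

$$
\mathbf E\big[\mathbf 1[v\in J_j(\xi)]\cdot C_{j,v}\big]\le O(\ell)\,\mathbf{Pr}[v\in J_j(\xi)]+r/B. \tag{10}
$$

This is immediate if $\mathbf{Pr}[v\in J_j(\xi)]\le1/B$. Otherwise $\mathbf Ew_{j,v}\ge B^{-2}$ and $\mathbf Eg_{j,v}\ge B^{-2}/4$. A skewed pair has $A_{j,v}>2\mathbf Ew_{j,v}$ or $A'_{j,v}<\mathbf Eg_{j,v}/4$. In the second case, with probability at least $1/2$ over $a^\uparrow$,

$$
\mathbf E[g_{j,v}\mid X_{u,v}=(1,a^\uparrow-v)]<\mathbf Eg_{j,v}/2 .
$$

Apply Lemma 3.2 to $w_{j,v}$ and to $g_{j,v}$, with the independent variables $X_{u,v}$, $u\ni v$. Together with the distribution of $a^\uparrow$ noted above, this gives $\mathbf EC_{j,v}=O(\ell)$.

Whether a line $u$ is counted in $C_{j,v}$ depends only on $X_{u,v}$. So $C_{j,v}$ is a sum of independent indicators, and $\mathbf Ee^{C_{j,v}}\le e^{2\mathbf EC_{j,v}}$. It therefore exceeds $2\mathbf EC_{j,v}+\ell$ with probability at most $1/B$. Since $C_{j,v}\le r$, this proves (10). As $r|P|\le B$, summing (10) over $v$ gives $O(\ell^5)$ for each $j$.

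For $K$, fix $\xi$ and $v$, and let $k_v$ be the number of $j$ with $v\in J_j(\xi)$. If $k_v=0$, all values are faithful. Otherwise $\dim\mathcal H_v\le2k_v$. The set $(Y\cap u)-v$ has the same distribution as $Y\cap u$ conditioned on $v\notin Y$. So by Lemma 3.5(ii), the point $v$ contributes $O(k_v\ell^2)$. Finally, $\sum_vk_v=O(m\ell^4)$. $\square$

The next lemma will bound the terms anchored at points outside $a$. It uses the fact that enlarging $a$ to $a^\uparrow$ almost never increases the cost of the star.

**Lemma 3.8** *For admissible $a\subseteq u$, put*

$$
\Lambda(\xi,a)=\sum\lambda_j(u,a)\,w_{j,v}(\xi),
$$

*where the sum is over all pairs $(j,v)$ with $v\in u$ that are not skewed at $(u,a)$. Then*

$$
\mathbf E[\Lambda(\xi,a)\mid\xi_u=-1,\ Y\cap u=a]=O(\ell^4\sqrt r).
$$

**Proof.** Given $X_{u,v}$, each of the events $v\in Y$ and $v\notin Y$ has probability at least $1/4$. Hence

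$$
\mathbf E[w_{j,v}\mid\xi_u=-1,\ Y\cap u=a]\le4A_{j,v}(u,a).
$$

The expectation in the lemma is thus at most $128\sum_j\sum_{v\in u}\lambda_jA'_{j,v}(u,a)$.

We have $\sum_vg_{j,v}\le O(\ell^4)f_j$. So (9) implies that for every $b\subseteq u$,

$$
\sum_j\sum_{v\in u}\lambda_j\,\mathbf E[g_{j,v}\mid\xi_u=1,\ Y\cap u=b]\le O(\ell^4)\,\mathrm{cost}_a(b). \tag{11}
$$

The function $g_{j,v}$ vanishes when $v\notin Y$. So for $v\in b$, the expectation in (11) is at least $\mathbf E[g_{j,v}\mid X_{u,v}=(1,b-v)]$.

Average (11) over $b=a^\uparrow$. The event $v\in a^\uparrow$ has probability at least $\theta$ and is independent of $a^\uparrow-v$. So the left side averages to at least $\theta\sum_j\sum_{v\in u}\lambda_jA'_{j,v}(u,a)$.

The expected number of added points is at least $\theta(D-d)=\Omega(d^{3/4})$. By the Chernoff bound, at least $R$ points are added, except with probability $e^{-\Omega(d^{3/4})}$. In that case $|a^\uparrow|>d$ and the cost is $1$. Thus $\mathbf E\,\mathrm{cost}_a(a^\uparrow)\le2$, and the lemma follows from $1/\theta=O(\sqrt r)$. $\square$

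We now combine these estimates.

**Theorem 3.9** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$ and all odd $r\le\sqrt d$. Every relaxation for $(G_{d,r},d)$ of size at most $|E|/\ln^8d$ has hereditary gap at least*

$$
\frac{c\,d}{\sqrt r\,\ln^4d}.
$$

**Proof.** There is nothing to prove if the gap exceeds $d$, so we may use the notation above. Fix the line $u$ from Lemma 3.7.

Given $\xi_u=-1$, the size of $Y\cap u$ has mean within $1$ of $d-10\sqrt d$ and variance at most $d$. By Chebyshev's inequality, $Y\cap u$ is then admissible with probability at least $0.98$. Together with Lemmas 3.7 and 3.8 and Markov's inequality, this shows that with probability at least $1/4$ the set $a=Y\cap u$ satisfies

$$
\xi_u=-1,\quad a\text{ is admissible},\quad |I(\xi,u,a)|+|K(\xi,u,a)|=O(d/\ell^2),\quad \Lambda(\xi,a)=O(\ell^4\sqrt r). \tag{12}
$$

Fix $\xi$ for which the conditional probability of (12) is at least $1/4$.

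To each $a$ satisfying (12) assign a *signature*. It consists of:

- the size $|a|$;
- the sets $I=I(\xi,u,a)$ and $K=K(\xi,u,a)$;
- the set $a\cap K$;
- the integers $\lfloor BF_j(a)\rfloor$ for $j\in I$.

There are $d^{O(d/\ell^2)}=2^{o(d)}$ signatures, so one of them has probability at least $2^{-o(d)}$. On the other hand, a Hamming ball of radius $D/20$ among the subsets of $u$ has probability at most $2^{0.29D}(3/4)^D\le2^{-D/10}$. Hence two sets $a$ and $b$ with the same signature differ in more than $D/20$ points. Since $|a|=|b|$, we have $|a\setminus b|\ge d/40$.

Take the identity (9) for $(u,a)$, and average it conditioned on $\xi$ and on $Y\cap u=a$, respectively $Y\cap u=b$. By (8),

$$
\sum_j\lambda_jF_j(a)=1-\varepsilon,\qquad \sum_j\lambda_jF_j(b)=|a\setminus b|+1-\varepsilon. \tag{13}
$$

We bound the second sum in four parts, which together cover all indices.

*Indices $j\in I$.* The signatures agree, so $F_j(b)\le F_j(a)+1/B$. These indices contribute at most $2$.

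*Indices $j\notin I$ with no anchor in the symmetric difference of $a$ and $b$.* The predictions of $F_j(a)$ and $F_j(b)$ are equal, and (E1) fails for both sets. So $F_j(b)\le4F_j(a)$, and these indices contribute at most $4$.

*Indices $j\notin I$ with anchor $v\in b\setminus a$.* Since (E1) fails for $b$, we have $F_j(b)\le2w_{j,v}(\xi)$. Since (E2) fails for $a$, the pair $(j,v)$ is not skewed at $(u,a)$. These indices contribute at most $2\Lambda(\xi,a)=O(\ell^4\sqrt r)$.

*Indices with anchor $v\in a\setminus b$.* Fix such a point $v$. Let $\Gamma_v$ be the sum of $\lambda_jf_j$ over the indices with anchor $v$, and put $H=1-\varepsilon-\Gamma_v\in\mathcal H_v$. By (9), we have $|H|\le d+2$. Also $H\ge0$ whenever $Y\cap u=a-v$, because $\mathrm{cost}_a(a-v)=1$.

Since $a\cap K=b\cap K$, the point $v$ is not in $K$. So both $a-v$ and $b-v=b$ are faithful for $\mathcal H_v$. Lemma 3.5(i) gives

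$$
\mathbf E[\Gamma_v\mid\xi,\ Y\cap u=b]\le1-\varepsilon+(d+2)/B .
$$

Summing over $v$, these indices contribute at most $(1-\varepsilon)|a\setminus b|+1$.

Substituting the four bounds into (13) gives $\varepsilon\,|a\setminus b|=O(\ell^4\sqrt r)$. The theorem follows from $|a\setminus b|\ge d/40$ and $\varepsilon\ge1/(2\rho)$. $\square$

**Corollary 3.10** *Fix $0<\eta<1/2$ and $C\ge0$. For all sufficiently large $d$, each of the following holds for some bipartite graph with $n=\Theta(d^3)$ nodes and maximum degree at most $5d$.*

(i) *The graph has $\Theta(nd^\eta)$ edges, and every relaxation of size at most $|E|/\ln^8d$ has hereditary gap at least $d^{1-\eta}$.*

(ii) *Every relaxation of size at most $n\ln^Cd$ has hereditary gap at least $d/\ln^{9+C/2}d$.*

**Proof.** Apply Theorem 3.9 with odd $r=\Theta(d^\eta)$ for (i), and with odd $r=\Theta(\ln^{C+9}d)$ for (ii). $\square$

## 4 The integrality gap of the maximal-star program

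In this section all costs are equal to one. The gap is $\mathrm{OPT}(G)/LP$, where $LP$ is the optimal value of (2) and we assume $\mathrm{OPT}(G)>0$.

**Theorem 4.1** *For $n\ge d+3$, the largest integrality gap of (2) on graphs with $n$ nodes is $\Omega(\sqrt{n/(d+1)})$ and $O(\sqrt{n/(d+1)}+\log n)$. In particular, it is $\Theta(\sqrt{n/(d+1)})$ for $d\le n/\ln^2n$.*

**Proof.** For the lower bound, take $k=\lfloor n/(d+3)\rfloor$ disjoint stars with $d+1$ leaves each. If $d=0$, regard both nodes of each star as centers. Add $h=\lfloor\sqrt k\rfloor$ hubs adjacent to all centers, and pad with isolated nodes. Every feasible set meets each star, so $\mathrm{OPT}\ge k$.

Set $x_v=1$ on the hubs, $x_v=1/(h+1)$ on the centers, and $x_v=0$ elsewhere. A center has $i_u=h+1$, so its constraint holds. The constraints of the hubs hold trivially, and the other nodes have none. The value is at most $h+2k/(h+1)\le3\sqrt k$, so the gap is at least $\sqrt k/3$.

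For the upper bound, let $x$ be optimal. There is at least one constraint (2), and it implies $LP\ge1$. Put $s=\sqrt{n/(d+1)}$ and $\alpha=16\ln n$. We may assume $s\cdot LP<n$, since otherwise we can delete all nodes.

Delete the nodes with $x_v\ge1/\alpha$, and let $U$ be the set of remaining nodes. Consider $u\in U$ with $j_u:=|N(u)\cap U|-d\ge1$. Its constraint gives $i_u(1-x_u)\le LP$, so $i_u\le2LP$. It has $i_u-j_u$ neighbors outside $U$, so the constraint also gives

$$
2LP\cdot x_u+x(N(u)\cap U)\ge j_u. \tag{14}
$$

Choose each $v\in U$ independently with probability $\max(\alpha x_v,\ s\cdot LP/n)$. Say that $u$ *fails* if fewer than $j_u$ of its neighbors are chosen. Deleting the chosen nodes and the failed nodes completes a feasible set.

Let $\mu_u$ be the expected number of chosen neighbors of $u$. If $\mu_u\ge2j_u$, the Chernoff bound shows that $u$ fails with probability at most $e^{-\mu_u/8}$. In all cases, therefore, the failure probability is at most $8j_u/\mu_u$.

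If $x(N(u)\cap U)\ge j_u/2$, then $\mu_u\ge8j_u\ln n$, and $u$ fails with probability at most $1/n$. Otherwise (14) gives $j_u\le4LP\cdot x_u$. Since $\mu_u\ge(d+1)s\cdot LP/n=LP/s$, the failure probability is then at most $32s\,x_u$.

The expected total number of deleted nodes is at most $(\alpha+33s)LP+1$, which proves the upper bound. $\square$
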